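# A SHORT PROOF OF THE (1/3)RD RULE FOR THE FASTICA ALGORITHM WITH TWO-SOURCE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kurtosis-based FastICA converges cubically from almost every starting point, yet its average inter-channel interference (ICI) shrinks only by a factor of three per iteration. Douglas derived this "(1/3)rd Rule" and its constant for noiseless two-source mixtures. This paper gives a shorter proof. In a logarithmic coordinate, one FastICA iteration is a dilation by three, and the ICI is a fixed function of unit area. A single identity then yields both of Douglas's limit theorems: the one for arbitrary kurtoses, now with an explicit error bound at every iteration, and the one for arbitrary priors, now under a weaker hypothesis.

## 1. INTRODUCTION

The FastICA algorithm of Hyvärinen and Oja [1] is a standard method for independent component analysis and blind source separation. It extracts a non-Gaussian source from a prewhitened linear mixture by a fixed-point iteration. Its local convergence is analyzed in [1, 2], its finite-sample accuracy in [3], and its fixed points in [4].

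The behavior of the algorithm averaged over a random start is a different matter. Douglas observed in [5] that the ICI at iteration $t$ follows the "(1/3)rd Rule"

$$E\{ICI_t\}\approx \tfrac13\,E\{ICI_{t-1}\}, \tag{1}$$

and he justified it for two sources in [6] by two separate arguments. For arbitrary kurtoses and a uniform prior [6, Theorem 4], he splits an angular integral at a point that moves with $t$, reflects one piece, changes variables, and replaces a denominator by its endpoint value. The error of that replacement is not estimated. For equal kurtoses and an arbitrary smooth prior [6, Theorem 2], he makes an exponential substitution and integrates by parts twice. Douglas, Yuan, and Oja extend the analysis to more sources in [7], whose text we have not been able to consult. We know of no other proof.

*Can the factor 1/3 be read off from the iteration itself?* We show that it is the Jacobian of the iteration's inverse in a suitable coordinate. This gives the following results:

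1. One exact identity for $E\{ICI_t\}$, valid for all non-zero kurtoses and every prior with a p.d.f.;
2. A proof of the main result [6, Theorem 4], with an explicit error bound and without splitting the integral; and
3. The same rule for arbitrary priors and arbitrary kurtoses together, which contains [6, Theorem 2].

The tools are old. The cubic recursion (4) below comes from [1], and (6) is the logarithm of the closed form in [6, Eqn. (8)]. Linearizing a power map by logarithms is classical, and the substitution in [6, Eqn. (21)] is an unsigned, equal-kurtosis version of our coordinate. Rescaling a concentrated integral is the usual device in Laplace's method. The simplification comes from keeping the sign of the logarithm and following its p.d.f., so that the function being averaged never changes. No result of the cited papers is assumed.

The model is that of [6]. The entries of $\mathbf s=[s_1\ s_2]^T$ are independent, with zero means, unit variances, and finite non-zero kurtoses $\kappa_i=E\{s_i^4\}-3$ of either sign. The prewhitened mixture is $\mathbf v=\mathbf Q\mathbf s$, where $\mathbf Q$ is orthogonal. Starting from a unit vector $\mathbf w_0$, the infinite-data algorithm computes

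$$\tilde{\mathbf w}_t=E_{\mathbf s}\{(\mathbf w_t^T\mathbf v)^3\,\mathbf v\}-3\mathbf w_t,\qquad \mathbf w_{t+1}=\frac{\tilde{\mathbf w}_t}{\|\tilde{\mathbf w}_t\|}. \tag{2}$$

In terms of the combined coefficients $\mathbf c_t=\mathbf Q^T\mathbf w_t$, the interference is

$$ICI_t=\min\left(\frac{c_{2,t}^2}{c_{1,t}^2},\ \frac{c_{1,t}^2}{c_{2,t}^2}\right). \tag{3}$$

An expectation without a subscript is taken over the random start $\mathbf w_0$. Under every prior considered here, both entries of $\mathbf c_0$ are non-zero with probability one.

## 2. VIEWING THE FASTICA ITERATION AS A DILATION

For a unit vector $\mathbf c$, independence gives

$$E_{\mathbf s}\{(\mathbf c^T\mathbf s)^3s_1\}=(\kappa_1+3)c_1^3+3c_1c_2^2=\kappa_1c_1^3+3c_1,$$

and likewise for $s_2$. Multiplying (2) by $\mathbf Q^T$ therefore shows that

$$\mathbf c_{t+1}\ \propto\ [\,\kappa_1c_{1,t}^3\ \ \ \kappa_2c_{2,t}^3\,]^T. \tag{4}$$

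Define

$$z_t=\ln\left|\frac{c_{2,t}}{c_{1,t}}\right|,\qquad a=\sqrt{\left|\frac{\kappa_1}{\kappa_2}\right|},\qquad \mu=\ln a. \tag{5}$$

Eqn. (4) says that $z_{t+1}=3z_t-2\mu$. Together with (3), this gives

$$z_t-\mu=3^t(z_0-\mu),\qquad ICI_t=e^{-2|z_t|}. \tag{6}$$

Each iteration thus stretches the line by three about the unstable fixed point $\mu$. If $z_0$ has p.d.f. $f$, then $z_t$ has p.d.f. $3^{-t}f(\mu+3^{-t}(z-\mu))$, and so

$$\boxed{\ 3^t\,E\{ICI_t\}=\int_{-\infty}^{\infty}e^{-2|z|}\,f\!\left(\mu+\frac{z-\mu}{3^t}\right)dz.\ } \tag{7}$$

Since $\int e^{-2|z|}\,dz=1$, the right side is a weighted average of values of $f$ at points that tend to $\mu$.

## 3. THE AVERAGE INTER-CHANNEL INTERFERENCE FOR A UNIFORM PRIOR

The following theorem is [6, Theorem 4] with an error bound added.

**Theorem 1:** *Let $\mathbf w_0$ be uniformly distributed on the unit circle. Then, for all non-zero kurtoses and all $t\ge0$,*

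$$\left|\,E\{ICI_t\}-\frac{2}{\pi(a+a^{-1})}\left(\frac13\right)^t\right|\ \le\ \frac{1+2|\ln a|}{4\pi}\left(\frac19\right)^t. \tag{8}$$

*Proof:* The vector $\mathbf c_0$ is also uniform, so $\Pr\{z_0\le x\}=(2/\pi)\arctan e^x$. Hence

$$f(x)=\frac1{\pi\cosh x},\qquad f(\mu)=\frac{2}{\pi(a+a^{-1})}. \tag{9}$$

Because $\cosh^2x=1+\sinh^2x\ge2|\sinh x|$, we have $|f'|\le L$ with $L=1/(2\pi)$. In particular, for all $x$,

$$|f(x)-f(\mu)|\le L\,|x-\mu|. \tag{10}$$

Subtracting $f(\mu)$ from both sides of (7) and applying (10) gives

$$\left|3^tE\{ICI_t\}-f(\mu)\right|\le\frac{L}{3^t}\int_{-\infty}^{\infty}e^{-2|z|}\,(|z|+|\mu|)\,dz=\frac{L}{3^t}\left(\frac12+|\mu|\right). \tag{11}$$

Dividing by $3^t$ yields (8). ∎

*Implications:*

1. The ratio $E\{ICI_t\}/E\{ICI_{t-1}\}$ tends to $1/3$, which is the precise form of (1). The rate is the reciprocal of the dilation factor, and the constant is the prior density at the unstable fixed point.

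2. The kurtoses only move that fixed point. Since $f$ peaks at zero, the constant is largest when $|\kappa_1|=|\kappa_2|$. Moreover, (7) gives $E\{ICI_t\}\le3^{-t}/\pi$ for all kurtoses and all $t$.

3. The order $9^{-t}$ in (8) cannot be improved. By (7), (10), and dominated convergence, $9^t\left(E\{ICI_t\}-3^{-t}f(\mu)\right)$ tends to $-\mu f'(\mu)$, which is non-zero when $|\kappa_1|\ne|\kappa_2|$.

## 4. THE AVERAGE INTER-CHANNEL INTERFERENCE FOR ARBITRARY PRIORS

The estimate of the integral in (7) used no property of $f$ other than (10). That property is needed only near $\mu$.

**Theorem 2:** *Let $z_0$ have a p.d.f. $f$ that satisfies (10) for $|x-\mu|\le\delta$, for some finite $L$ and some $\delta>0$. Then, for all non-zero kurtoses,*

$$E\{ICI_t\}=f(\mu)\left(\frac13\right)^t+\mathcal O\!\left(9^{-t}\right). \tag{12}$$

*Corollary 2.1: Let $|\kappa_1|=|\kappa_2|$, and let $ICI_0$ have a p.d.f. $p_0(u)$ with a finite left derivative at $u=1$. Then*

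$$E\{ICI_t\}=p_0(1)\left(\frac13\right)^t+\mathcal O\!\left(9^{-t}\right). \tag{13}$$

*Proof:* By (6), the starts with $|z_0-\mu|>\delta$ contribute at most $\exp(2|\mu|-2\delta\,3^t)=\mathcal O(9^{-t})$ to $E\{ICI_t\}$. Discarding them amounts to setting $f$ to zero outside $[\mu-\delta,\mu+\delta]$ in (7). The truncated function satisfies (10) everywhere, with constant $\max(L,f(\mu)/\delta)$. Thus (11) applies to the remaining contribution and proves (12).

In the corollary $\mu=0$, so by (6), $ICI_t$ depends only on $|z_0|$. We may therefore give $z_0$ an independent, equiprobable random sign. Its p.d.f. is then

$$f(x)=e^{-2|x|}\,p_0\!\left(e^{-2|x|}\right). \tag{14}$$

Here $f(0)=p_0(1)$, and the finite left derivative gives $f(x)-f(0)=\mathcal O(|x|)$ as $x\to0$. So (12) gives (13). ∎

*Implications:* Corollary 2.1 contains [6, Theorem 2], which also assumes a second left derivative and $p_0(1)\neq0$. Away from the unstable point, the prior may be discontinuous or unbounded. Under the hypothesis of Theorem 2, the rule (1) holds whenever $f(\mu)>0$. If $f(\mu)=0$, the average ICI decays at least as fast as $9^{-t}$.

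## 5. EXACT EXPRESSIONS AND A NUMERICAL CHECK

The two exact formulas of [6] for $|\kappa_1|=|\kappa_2|$ were not needed above, but they are quickly recovered. The relation (14) also holds between the p.d.f. $3^{-t}f(3^{-t}x)$ of $z_t$ and the p.d.f. $p_t$ of $ICI_t$. Setting $u=e^{-2|x|}$ gives

$$p_t(u)=3^{-t}\,u^{3^{-t}-1}\,p_0\!\left(u^{3^{-t}}\right), \tag{15}$$

which is [6, Theorem 1]. For the uniform prior, (9) shows that $r=e^{-|z_0|}$ has p.d.f. $4/(\pi(1+r^2))$ on $[0,1]$. Since $n=3^t$ is odd, $(1+r^{2n})/(1+r^2)=\sum_{j=0}^{n-1}(-r^2)^j$. Therefore

$$E\{ICI_t\}=\frac4\pi\int_0^1\frac{r^{2n}}{1+r^2}\,dr=-1+\frac4\pi\sum_{j=0}^{n-1}\frac{(-1)^j}{2j+1}, \tag{16}$$

which is [6, Theorem 3]. The table compares these exact values with Theorem 1, whose constant in this case is $1/\pi\approx0.3183$.

| $t$ | $3^tE\{ICI_t\}$ from (16) | Distance from $1/\pi$ | Bound $3^{-t}/(4\pi)$ from (8) |
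|---|---|---|---|
| 0 | 0.2732 | 0.0451 | 0.0796 |
| 1 | 0.3104 | 0.0079 | 0.0265 |
| 2 | 0.3173 | 0.0010 | 0.0088 |

## 6. CONCLUSIONS

For noiseless two-source mixtures, kurtosis-based FastICA triples the distance of the logarithmic coefficient ratio from an unstable fixed point. The p.d.f. of this quantity therefore becomes three times wider and three times lower at each iteration, while the ICI remains a fixed window of unit area. This one fact gives the "(1/3)rd Rule," its constant, and an $\mathcal O(9^{-t})$ remainder, for equal and unequal kurtoses alike.
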